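\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\OPT}{\operatorname{OPT}}
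\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Optimal Noise Reduction for\\ Private Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive gradient estimators reduce privacy noise by releasing only the part of a record's gradient that the past does not predict. We determine, up to polylogarithmic factors, how far the noise can be reduced for every loss and every data set. The answer is a trace norm of the gradient histories of the records. One decentralized protocol attains this error along any adaptively chosen trajectory, with active clipping and without smoothness or heterogeneity assumptions. No protocol with a private transcript can guarantee less, even if it is told in advance the whole trajectory and the support of the data. For nonconvex learning, this gives optimal rates that depend on the unknown intrinsic dimension of the data instead of the model dimension. The result is information-theoretic: the cost of the protocol is polynomial in the number of possible records.
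\end{abstract}

\section{Introduction}
In private decentralized learning, the messages exchanged by the nodes must protect every training record. The noise required by differential privacy (DP) grows with the total contribution of one record to these messages. The gradients of a record at different rounds are related, so a protocol need not pay for each of them separately.

Recursive estimators use one such relation. They predict a gradient from its value in the previous round~\cite{storm} and perturb only the prediction error. This improves nonconvex rates both with~\cite{arora,tran,diff2} and without~\cite{lowy} a trusted server. Fan, Luo and Zhang~\cite{prdo} combine the recursion with Exact Diffusion in their method PRDO. They give a sufficient condition for it to lower sensitivity, assume that clipping is never active, and leave active clipping open. Other methods exploit low-dimensional structure, but need public data~\cite{zhou} or a large spectral gap~\cite{singhal} to find it. Each of these approaches fixes one kind of structure in advance.

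General optimality results exist for linear queries with a trusted curator. Nikolov, Talwar and Zhang~\cite{ntz} and Nikolov~\cite{nikolov} approximate the best mean squared error for every workload known in advance. Nikolov, Tang and Ullman~\cite{ntu} compete online with the best matrix factorization, in maximum error, for nonadaptive queries. Nikolov and Tang~\cite{nt} study that benchmark for adaptive queries. All these benchmarks range over every possible record. For an image classifier they are therefore set by the hardest arrays of pixels, however regular the real images are. Data-dependent benchmarks are known for a single mean~\cite{huang,dick}, but the vector bounds in~\cite{huang}, and those for unknown covariance in~\cite{dagan}, involve a power of the dimension.

This leaves a basic question open: for a given loss and given data, how small can the privacy noise be made? We answer it with Private Adaptive-Filter Tracking (PAFT). We make three contributions.

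\smallskip\noindent{\bf (i)} PAFT tracks the network gradient with an error controlled by the \emph{trace width} of the records that actually occur. It knows neither these records nor the future iterates. Its clipping is active, and the resulting bias is part of the bound.

\smallskip\noindent{\bf (ii)} We prove a matching lower bound for every loss, support and trajectory. It covers all interactive protocols, including those tailored to the support and the trajectory. The gap is polylogarithmic in the problem parameters and the number of possible records. Some dependence on the latter is unavoidable.

\smallskip\noindent{\bf (iii)} We derive nonconvex stationarity bounds. The same protocol recovers the rate of gradient-difference methods and adapts optimally to unknown rank or intrinsic dimension.

\section{Problem and Preliminaries}
\subsection{Problem formulation}
A connected network has $n$ nodes with $N$ slots each. A slot is empty or holds a record whose content, called its \emph{type}, lies in a public set $\cZ$ of size $M$. Thus $\log_2M$ is the record length in bits. Let $\theta_z$ be the fraction of the $nN$ slots that hold type $z$. The \emph{mass} of a set $\cU\subseteq\cZ$ is $\theta(\cU)=\sum_{z\in\cU}\theta_z$, and the \emph{support} is $\cS=\{z:\theta_z>0\}$. The nodes minimize
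\[
f(x)=h(x)+\sum_{z}\theta_z\,\ell(x;z),\qquad x\in\R^d,
\]
where the regularizer $h$ and the loss $\ell$ are public and differentiable. The records may be divided among the nodes in any way.

In round $t=0,\dots,T-1$, an arbitrary public rule chooses $x^t$ from the earlier messages. The protocol then returns an estimate $v^t$ of $\sum_z\theta_z\nabla\ell(x^t;z)$. Define the gradient history of a type and the root mean squared error by
\[
g_z=T^{-1/2}\big(\nabla\ell(x^t;z)\big)_{t<T}\in\R^{Td},\qquad
\err=\Big\|T^{-1/2}(v^t)_{t<T}-\sum_z\theta_zg_z\Big\|.
\]

\begin{definition}[Trace width]
Let $\|\cdot\|_*$ be the sum of the singular values. For $\cU\subseteq\cZ$,
\[
\Gamma_k(\cU)=\max_{1\le j\le k}\ \max_{z_1,\dots,z_j\in\cU}\
\frac{\big\|[g_{z_1},\dots,g_{z_j}]\big\|_*}{\sqrt j}.
\]
Repetitions are allowed, and $\Gamma_k(\emptyset)=0$.
\end{definition}
The width is $1$ for identical unit histories and $\sqrt k$ for $k$ orthonormal ones. It is a variant of the spectral bounds in~\cite{limiklau,ntz}. We evaluate it on the support.

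\subsection{Differential privacy preliminaries}
Nodes use independent private coins and exchange finitely many messages. The transcript $\Pi$ contains all messages and all common coins, and the outputs are functions of $\Pi$. As in~\cite{prdo}, two data sets are adjacent if one is obtained from the other by emptying a slot.

\begin{definition}[Transcript privacy]
A protocol is $(\varepsilon,\delta)$-DP if $\Pr_D[\Pi\in O]\le e^\varepsilon\Pr_{D'}[\Pi\in O]+\delta$ for all adjacent $D,D'$ and all measurable $O$.
\end{definition}

The case $n=1$ is the model with a trusted curator. Throughout, $1/N\le\varepsilon\le1$, $0<\delta<1$, and
\[
\eta=\frac1{\varepsilon N\sqrt n},\qquad m=\lceil1/\eta\rceil .
\]
For a fixed trajectory $\mathbf x=(x^t)_{t<T}$, our benchmark is
\[
\OPT(\cS,\mathbf x)=\inf_{(\varepsilon,\delta)\text{-DP protocols}}\ \
\max_{D\text{ with all types in }\cS}\ \E\,\err^2 .
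\]
The protocols in this infimum may depend on $\cS$ and $\mathbf x$.

\section{Proposed Algorithm}\label{sec:alg}
PAFT replaces a fixed recursion by linear predictors that are fitted online. It divides $\cZ$ into cells and fits predictors to all types in a cell. A badly predicted type is clipped from its cell. The main new step routes the clipped types into two groups, one with few types and one with little mass. Each group receives new predictors. After logarithmically many moves, only negligible mass is left.

Fix a failure probability $\beta\in(0,1)$ and a numerical range $R\ge1$. For a large universal constant $C_0$, set
\begin{equation}\label{eq:params}
\Lambda=C_0\log\frac{2MTdmR}{\beta\delta},\qquad
\sigma=\Lambda^{5/2}\eta,\qquad \omega=\Lambda^3\eta,\qquad \bar\omega=\Lambda^4\eta .
\end{equation}

\paragraph{Measurements.}
The data are accessed only as follows. To \emph{measure} a public vector-valued function $\phi$ on $\cZ$, each node sums $\phi$ over its records, divides by $N$, and adds $\mathcal N(0,n\sigma^2I)$ noise. These vectors are averaged along a spanning tree. Every node learns
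\[
\textstyle\sum_z\theta_z\phi(z)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I).
\]
The measurement \emph{charges} $\|\phi(z)\|^2$ to type $z$. All other state is public and covers every type, whether or not it occurs in the data.

A dyadic interval of level $l$ is a set $\{(a-1)2^l+1,\dots,a2^l\}$. The binary expansion of $p$ partitions $\{1,\dots,p\}$ into a family $\cD(p)$ with at most one interval per level. A \emph{counter}~\cite{dnpr,css} lists a growing set of types in order of arrival. It measures the indicator of each dyadic interval of positions once that interval is filled. After $p$ arrivals, it reports the sum of the results over $\cD(p)$.

\paragraph{Rows and guesses.}
In round $t$, coordinate $j$ produces $Mm$ copies of the \emph{row} $z\mapsto\partial_j\ell(x^t;z)/\sqrt{TMm}$. To answer a row is to estimate its inner product with $\theta$. The output $v^t_j$ is $\sqrt{T/(Mm)}$ times the sum of these $Mm$ answers. There are $Q=TdMm$ rows in total.

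One copy of the procedure below runs for each \emph{guess} $\Gamma=2^a/R$, where $0\le a\le\lceil\log_2(R^2\sqrt m)\rceil$. At the start of round $t$, the guess marks $z$ as \emph{oversized} if $T^{-1}\sum_{t'\le t}\|\nabla\ell(x^{t'};z)\|^2>\Gamma^2$. It replaces the entries of $z$ by zero from that round on.

\paragraph{Cells.}
Let $H=2\lceil\log_2(2Mm)\rceil$. A cell $c=(i,j)$, with $i,j\ge0$ and $i+j\le H$, has size and mass capacities
\begin{equation}\label{eq:caps}
M_c=M\min\Big\{1,\tbinom{i+j}{j}8^{-j}\Big\},\qquad
\mu_c=\min\Big\{1,\tbinom{i+j}{i}8^{-i}\Big\}.
\end{equation}
All types start in cell $(0,0)$. A cell is \emph{terminal} if $M_c<1$ or $\mu_c<\bar\omega$. Terminal cells answer zero and keep their types. The guess \emph{stops} permanently if any of the following occurs:
\begin{itemize}\itemsep0pt
\item more than $M_c$ types have entered some cell $c$;
\item the counter of the types that have entered some cell $c$ exceeds $\mu_c+\bar\omega$;
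\item the counter of the oversized types exceeds $2\bar\omega$.
\end{itemize}

\paragraph{Filtering and clipping.}
In a nonterminal cell, let $m_c$ be the largest power of two with $m_c\le\mu_c/\bar\omega$, and let $\cK=\{1,2,4,\dots,m_c\}$. Note that $m_c\le m$. Let $q_s\in\R^{\cZ}$ be row $s$, set to zero outside the current members of the cell. For $k\in\cK$, define
\begin{equation}\label{eq:filter}
B=\Lambda^7\Gamma,\qquad \lambda_k=\frac{M_cB^2}{k^2},\qquad
A_s=\sum_{s'\le s}q_{s'}q_{s'}^\top,\qquad K_s^k=A_s(A_s+\lambda_kI)^{-1}.
\end{equation}
The Sherman--Morrison formula gives $K_s^k-K_{s-1}^k=\varphi_s^k(\varphi_s^k)^\top$, where
\begin{equation}\label{eq:innovation}
r_s^k=(I-K_s^k)q_s,\qquad
\varphi_s^k=\frac{r_s^k}{\sqrt{\lambda_k\big(1-q_s^\top(A_s+\lambda_kI)^{-1}q_s\big)}}.
\end{equation}
Up to scale, $\varphi_s^k$ is the error of a ridge regression of the new row on the earlier rows. It plays the role of the fresh query in PRDO. The diagonal entries of $K^k_s$ are ridge leverage scores~\cite{cmp}.

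After row $s$ is answered, each member $z$ with $K_s^k(z,z)\ge k/M_c$ for some $k$ is \emph{clipped} and leaves the cell. Its \emph{label} is the least such $k$, and we put $\tau(z)=s$. For all other types, $\tau(z)=\infty$. Write
\[
\bar\varphi^k(z)=\big(\varphi_s^k(z)\mathbf 1\{s\le\tau(z)\}\big)_{s\le Q},
\]
with zeros at rows that have not been processed.

\paragraph{Routing.}
For each label $k$, list the clipped types as $z_1,z_2,\dots$ in order of clipping. Let $u_z=\bar\varphi^k(z)/\|\bar\varphi^k(z)\|$ and $U_z=u_zu_z^\top$. We identify an interval of positions with the types in it. When a dyadic interval $I$ is filled, measure $z\mapsto U_z\mathbf 1\{z\in I\}$ to obtain $Y_I$. Set $\widehat\Sigma_I=\sum_{z\in I}\nu_zU_z$, where $\nu$ solves the nonnegative Lasso problem
\begin{equation}\label{eq:lasso}
\min_{\nu\ge0}\ \frac12\Big\|Y_I-\sum_{z\in I}\nu_zU_z\Big\|_F^2+2\omega\sum_{z\in I}\nu_z .
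\end{equation}
Type $z_p$ moves to cell $(i,j+1)$ if
\begin{equation}\label{eq:score}
\sum_{I\in\cD(p)}\ip{U_{z_p}}{\widehat\Sigma_I}>\frac{\Lambda^5\mu_c}{k},
\end{equation}
and to cell $(i+1,j)$ otherwise. The filter spreads the directions $u_z$ apart, so few types can have a large score. Data of small width must share directions, so little mass can have a small score. Algorithm~\ref{alg:paft} collects the steps.

\begin{algorithm}[ht]
\caption{PAFT}\label{alg:paft}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Receive $x^t$; each running guess marks its oversized types.
\For{each row of round $t$ and each running guess}
\State Update the counters; if a stopping rule applies, stop and skip this guess.
\State In each nonterminal cell, update the filters and split $q_s$ as in Lemma~\ref{lem:filter}.
\State Answer the two parts with the trackers of Appendix~\ref{app:track}, and sum over cells.
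\State Clip types and route them by~\eqref{eq:score}.
\EndFor
\State Form $v^t$ from the answers of the smallest running guess ($v^t=0$ if there is none).
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}
We first state the assumptions and the privacy guarantee. We then bound the tracking error from both sides and derive the convergence rate.

\begin{assumption}[Finite range]\label{ass:range}
$\|\nabla\ell(x^t;z)\|\le R$ for all $t$ and all $z\in\cS$.
\end{assumption}
The noise depends on $R$ only through $\log R$, so any crude bound suffices.

\begin{assumption}[Smooth objective]\label{ass:smooth}
The gradient of $f$ is $L$-Lipschitz, and $\Delta=f(x^0)-\inf f$ is finite.
\end{assumption}
This assumption concerns only the average loss and is used only for convergence.

\subsection{Privacy analysis}
Clipping limits the charge to a type in each cell, and a type visits at most $H+1$ cells per guess.

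\begin{proposition}[Transcript privacy]\label{prop:privacy}
On every run, PAFT charges each type at most $\Lambda^4$ in total. It is $(\varepsilon,\delta)$-DP for every loss and every public rule for choosing the iterates.
\end{proposition}

\subsection{Tracking error and optimality}
To describe the effect of unusual records, define a trimmed width and a tail term:
\[
\Gamma^\star=\max_{1\le k\le m}\ \min_{\substack{\cU\subseteq\cS\\ \theta(\cS\setminus\cU)\le k\eta}}\Gamma_k(\cU),\qquad
\tail(\nu)=\max_{\theta(\cU)\le\nu}\ \sum_{z\in\cU}\theta_z\|g_z\|.
\]
Both are evaluated on the trajectory that actually occurs.

\begin{theorem}[Private tracking]\label{thm:upper}
Let $\tilde\eta=\Lambda^{19}\eta$. Under Assumption~\ref{ass:range}, with probability at least $1-\beta$,
\begin{equation}\label{eq:upper}
\err\ \le\ \underbrace{\tilde\eta\,(\Gamma^\star+1/R)}_{\text{privacy noise}}
+\underbrace{\tail(\tilde\eta)}_{\text{clipping bias}}
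\ \le\ \tilde\eta\,\big(2\Gamma_m(\cS)+1/R\big).
\end{equation}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal $c>0$ such that the following hold for $\delta\le\varepsilon/(11n)$.
\begin{enumerate}\itemsep0pt
\item[(a)] For every loss, support and trajectory, $\OPT(\cS,\mathbf x)\ge c\,\eta^2\,\Gamma_m(\cS)^2$.
\item[(b)] Suppose $10\le\log M\le n$ and the histories $(g_z)_{z\in\cZ}$ of a fixed trajectory are orthonormal. Every $(\varepsilon,\delta)$-DP protocol has $\E\,\err^2\ge c\,\eta^2\log M$ on some data set with $|\cS|=1$, although $\OPT(\cS,\mathbf x)\le2\eta^2$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) give our main conclusion. Under their hypotheses, on every data set and with probability at least $1-\beta$,
\[
\err^2=\mathcal O(\Lambda^{38})\,\big(\OPT(\cS,\mathbf x)+\eta^2/R^2\big).
\]
Knowing the support and the future iterates is therefore worth only a polylogarithmic factor. By part~(b), this factor must in general be at least of order $\log M$.

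\subsection{Convergence and privacy}
\begin{theorem}[Private convergence]\label{thm:conv}
Under Assumptions~\ref{ass:range} and~\ref{ass:smooth}, run PAFT with $x^{t+1}=x^t-(\nabla h(x^t)+v^t)/(2L)$. The method is $(\varepsilon,\delta)$-DP and, with probability at least $1-\beta$,
\[
\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le
\underbrace{\frac{4L\Delta}{T}}_{\text{optimization}}
+\underbrace{\big(\tilde\eta\,(\Gamma^\star+1/R)+\tail(\tilde\eta)\big)^2}_{\text{privacy and clipping}}.
\]
\end{theorem}

\begin{remark}[Comparison with fixed recursions]\label{rem:recursion}
Any linear recursion writes $g_z=Fy_z$, where $F$ is a fixed matrix and $y_z$ collects the fresh queries of $z$. Then $\Gamma_m(\cS)\le\|F\|_F\max_{z\in\cS}\|y_z\|$, so PAFT competes with all such recursions at once. For example, suppose as in~\cite{prdo} that gradients have norm at most $C_g$ and successive differences have norm at most $C_\Delta$. With $S_\gamma=\gamma C_g+(1-\gamma)C_\Delta$,
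\begin{equation}\label{eq:prdo}
\Gamma_m(\cS)\le\sqrt d\,\min_{0<\gamma\le1}\Big(C_g+S_\gamma\sqrt{T/\gamma}\Big).
\end{equation}
PAFT is given none of $\gamma$, $C_g$ and $C_\Delta$.
\end{remark}

\section{Examples}
Table~\ref{tab:rates} evaluates Theorem~\ref{thm:conv} for suitable $T$ and large $R$. Each condition concerns only the support, and PAFT is not told which condition holds. We say that the data have \emph{intrinsic dimension} $p\ge1$ if, for every integer $j\ge0$, the support is covered by at most $2^{jp}$ balls of radius $C_g2^{-j}$ centered in $\cS$. The distance is $\sup_x\|\nabla\ell(x;z)-\nabla\ell(x;z')\|$. Up to constants, this includes data on an unknown compact $p$-dimensional manifold when gradients are Lipschitz in the input.

\begin{table}[ht]
\centering
\caption{Mean squared gradient norm, up to powers of $\Lambda$. Rows 2--4 also assume $\|\nabla\ell\|\le C_g$ on $\cS$. Rows 1--3 are optimal when $d,M\ge m$ and $\delta\le\varepsilon/(11n)$.}\label{tab:rates}
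\smallskip
\begin{tabular}{lll}
\toprule
&Condition&Bound\\
\midrule
1&$\sum_z\theta_z\|\nabla\ell(x;z)\|^2\le C_g^2$ for all $x$&$C_g^2\,\eta$\\
2&intrinsic dimension $p$&$C_g^2\,\eta^{\min\{2,\,1+2/p\}}$\\
3&the functions $\nabla\ell(\cdot;z)$ span $r\le m$ dimensions&$C_g^2\,r\eta^2$\\
4&each $\ell(\cdot;z)$ is $L$-smooth, and $d\eta^2\le1$&$(L\Delta C_g\,d\eta^2)^{2/3}+C_g^2\,d\eta^2$\\
\bottomrule
\end{tabular}
\end{table}

Row~4 is the known rate of gradient differences~\cite{arora,lowy}. The exponent in row~1 is familiar from private multiplicative weights for bounded queries with a trusted curator~\cite{pmw,ghazi}. Rows~2 and~3 show the gain from adapting to the data. If $\cZ$ contains $m$ orthogonal histories of norm $C_g$, Theorem~\ref{thm:lower}(a) limits every guarantee that is uniform over $\cZ$ to order $C_g^2\eta$. On simple data, PAFT attains order $C_g^2\eta^2$.

\paragraph{Conclusions.}
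The trace width of the data determines the best attainable gradient error, and one protocol attains it without prior knowledge. PAFT is not a practical replacement for PRDO. It uses full local passes and exact averaging, and its computation and communication are polynomial in $M$, hence exponential in the record length. We have not optimized the power of $\Lambda$. Optimality for every loss concerns gradient tracking; for stationarity, we prove it for the classes in rows~1--3.

\clearpage
\appendix
\numberwithin{equation}{section}
\section*{Proof appendices}

\section{Notation}
\subsection{Matrix notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and use $\|XY\|_*\le\|X\|_F\|Y\|_F$. The constant $C_0$ is chosen so that $\Lambda\ge1000$ and so that $\Lambda$ exceeds the number of guesses, $H+2$, and $\log_2Q+2$. Hence $|\cK|\le\Lambda$, and every list has at most $\Lambda$ dyadic levels.

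Repeating and rescaling rows is an isometry on the histories $g_z$, so it preserves the trace norm of every list of columns. By Cauchy--Schwarz, $\err$ is at most the Euclidean norm of the errors in the $Q$ row answers.

The next lemma is the classical bound for triangular truncation~\cite{kp}.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $X$ have at most $Q$ rows. Keeping a prefix of each column and setting the rest to zero multiplies $\|X\|_2$ and $\|X\|_*$ by at most $\Lambda$. Keeping an interval of each column multiplies them by at most $2\Lambda$.
\end{lemma}
\begin{proof}
Let $P_I$ select the rows in $I$. Let $P_I'$ select the columns whose prefix length $p$ satisfies $I\in\cD(p)$. The truncated matrix is $\sum_IP_IXP_I'$. Within one level, the $P_I$ have disjoint supports, and so do the $P_I'$. The sum over that level is therefore the average of $(\sum_I\epsilon_IP_I)X(\sum_I\epsilon_IP_I')$ over independent signs $\epsilon_I$. Both outer factors are contractions. Summing over levels proves the first claim. An interval is a difference of two prefixes.
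\end{proof}

\subsection{Noise bounds}
The analysis uses the noise $\sigma\xi$ of each scalar measurement, and the projections $\sigma\ip{\xi}{U_z}$, $z\in I$, of the noise in each $Y_I$. Given the past, each of these values is $\mathcal N(0,\sigma^2)$. Their number is bounded by a fixed polynomial in $Q$ and $\Lambda$, hence by $e^{\Lambda/4}$.

Each of the at most $\Lambda^3$ remainder trackers in Appendix~\ref{app:track} makes errors $e_l$ that are determined before its next noise value $\xi_l$. Thus $\exp(-\sum_l\xi_le_l/\sigma-\sum_le_l^2/(2\sigma^2))$ is a positive martingale with mean one. Since $\omega^2=\Lambda\sigma^2$, Ville's inequality shows that, except with probability $e^{-\Lambda}$, all partial sums satisfy
\begin{equation}\label{eq:ville}
-\sum_l\sigma\xi_le_l\le\frac12\sum_le_l^2+\omega^2 .
\end{equation}

Let $\cG$ be the event that all the noise values above have absolute value at most $\omega$ and that~\eqref{eq:ville} holds for every remainder tracker. Then
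\[
\Pr[\cG^c]\le2e^{\Lambda/4}e^{-\Lambda/2}+\Lambda^3e^{-\Lambda}\le\beta .
\]
On $\cG$, every counter has error at most $\Lambda\omega=\bar\omega$. All accuracy arguments below are deterministic on $\cG$, so they apply to adaptively chosen trajectories.

\section{Filter bounds}
We first split each row of a cell into a factored part and a small remainder.

\begin{lemma}[Online factorization]\label{lem:filter}
Consider the rows processed so far by a nonterminal cell. They can be written as
\[
q_s(z)=\ip{a_s}{\Psi(z)}+\rho_s(z)\qquad(z\in\cZ),
\]
where $a_s$ and $\rho_s$ are computed when row $s$ arrives, and
\[
\|\Psi(z)\|\le1,\qquad \sum_s\|a_s\|^2\le\Lambda^9B^2,\qquad \sum_s\rho_s(z)^2\le\frac{2B^2}{m_c}.
\]
Both $\Psi(z)$ and $\rho_s(z)$ vanish if $z$ was not a member during any of these rows.
\end{lemma}

\begin{proof}
\emph{Step 1: bound the features.}
By the first stopping rule, at most $M_c$ types were members during these rows. Until $z$ enters, its row and column in $A_s$ vanish, so $r_s^k(z)=\varphi_s^k(z)=0$. The rule for oversized types gives $\sum_sq_s(z)^2\le\Gamma^2$ and $\|q_s\|^2\le\Gamma^2/m$. Applying Sherman--Morrison at $A_{s-1}$,
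\[
\|\varphi_s^k\|^2=\tr(K_s^k-K_{s-1}^k)\le\lambda_k\|(A_{s-1}+\lambda_kI)^{-1}q_s\|^2
\le\frac{\|q_s\|^2}{\lambda_k}\le\frac{k}{M_c}.
\]
A member during row $s$ has $K_{s-1}^k(z,z)=\sum_{s'<s}\varphi^k_{s'}(z)^2<k/M_c$. Together with~\eqref{eq:innovation}, this gives
\begin{equation}\label{eq:featnorm}
\|\bar\varphi^k(z)\|^2\le\frac{2k}{M_c},\qquad r_s^k(z)^2\le\lambda_k\varphi_s^k(z)^2\qquad(z\in\cZ).
\end{equation}

\emph{Step 2: split a row across scales.}
Since $\lambda_k=4\lambda_{2k}$, diagonalizing $A_s$ shows that $r_s^k-r_s^{2k}=\frac34K_s^{2k}r_s^k$. Put $y_s^1=q_s$ and $y_s^{2k}=\frac34r_s^k$. Telescoping gives
\[
q_s=\sum_{k\in\cK}K_s^ky_s^k+r_s^{m_c}.
\]
Let $\Phi_s^k$ have rows $(\varphi_{s'}^k)^\top$ for $s'\le s$, padded with zeros to $Q$ rows. Then $(\Phi_s^k)^\top\Phi_s^k=K_s^k\preceq I$. Define
\[
b_s=\Big(\sqrt{\tfrac{2k\Lambda}{M_c}}\;\Phi_s^ky_s^k\Big)_{k\in\cK},\qquad
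\psi(z)=\Big(\sqrt{\tfrac{M_c}{2k\Lambda}}\;\bar\varphi^k(z)\Big)_{k\in\cK},\qquad
\rho_s(z)=r_s^{m_c}(z)\mathbf 1\{s\le\tau(z)\}.
\]
By~\eqref{eq:featnorm}, $\|\psi(z)\|\le1$ and $\sum_s\rho_s(z)^2\le2\lambda_{m_c}m_c/M_c=2B^2/m_c$.

The vector $\Phi_s^ky_s^k$ is supported on the first $s$ coordinates. If $s\le\tau(z)$, then $\bar\varphi^k(z)$ agrees there with column $z$ of $\Phi_s^k$. If $s>\tau(z)$, then $q_s(z)=0$. Hence
\[
q_s(z)=\ip{b_s}{\psi(z)}\mathbf 1\{s\le\tau(z)\}+\rho_s(z).
\]

\emph{Step 3: factor the indicator.}
We have $\mathbf 1\{s\le\tau\}=1-\sum_{I\in\cD(s-1)}\mathbf 1\{\tau\in I\}$. With $I$ ranging over the dyadic intervals in $\{1,\dots,Q\}$, set
\[
\Psi(z)=\frac{\psi(z)}{\sqrt{2\Lambda}}\otimes\big(1,(\mathbf 1\{\tau(z)\in I\})_I\big),\qquad
a_s=\sqrt{2\Lambda}\;b_s\otimes\big(1,(-\mathbf 1\{I\in\cD(s-1)\})_I\big).
\]
The stated decomposition holds, $\|\Psi(z)\|\le1$, and $\|a_s\|^2\le4\Lambda^2\|b_s\|^2$.

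\emph{Step 4: bound the coefficients.}
Let $A$ and $K^k$ be the values after the last row, and put $\kappa=\max\{1,\max_k\tr K^k/k\}$. We have $\sum_s\|y_s^1\|^2\le M_c\Gamma^2$. By~\eqref{eq:featnorm}, $\sum_s\|y_s^{2k}\|^2\le\lambda_k\tr K^k$. Thus $\sum_s\|y_s^k\|^2\le2M_cB^2\kappa/k$ for every $k\in\cK$, and
\begin{equation}\label{eq:coef}
\sum_s\|a_s\|^2\le16\Lambda^4B^2\kappa .
\end{equation}

To bound $\kappa$, let $X$ have rows $q_s^\top$. The decomposition gives $X=X'+X''$ with at most $M_c$ nonzero columns, so
\[
\|X'\|_*\le4\Lambda^2B\sqrt{\kappa M_c},\qquad \|X''\|_F^2\le2M_cB^2/m_c .
\]
The matrix $Y=X(A+\lambda_kI)^{-1}$ satisfies $\ip XY=\tr K^k$, $\|Y\|_2\le1/(2\sqrt{\lambda_k})$, and $\|Y\|_F^2\le\tr K^k/\lambda_k$. Therefore
\[
\tr K^k\le\frac{\|X'\|_*}{2\sqrt{\lambda_k}}+\frac{\|X''\|_F^2}{2\lambda_k}+\frac{\tr K^k}2,
\qquad\text{so}\qquad \tr K^k\le4\Lambda^2k\sqrt\kappa+2k .
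\]
It follows that $\kappa\le6\Lambda^2\sqrt\kappa$, or $\kappa\le36\Lambda^4$. Substituting in~\eqref{eq:coef} and using $\Lambda\ge576$ completes the proof.
\end{proof}

\section{Estimation error bounds}\label{app:track}
Each nonterminal cell sends the factored part to a subspace tracker with $E=\Lambda^9B^2$. It sends $\rho_s$ to a remainder tracker with $W^2=2B^2/m_c$. Treating these two parts separately follows the offline approach of~\cite{ntz}.

\subsection{Subspace tracker}
Later rows may be aligned with earlier noise. To control this effect, we stack several copies of the online principal component method of~\cite{bgkl}.

Stage $j=0,\dots,\lceil\log_2Q\rceil$ has a threshold $E_j=2^{-j}E$, a subspace $\cH_j$, and a matrix $Z_j$. The last two start at zero. For each vector $w$ in an orthonormal basis of $\cH_j$, the stage stores one measurement of $\ip w{\Psi(\cdot)}$. The vector $a_s$ enters stage $0$. On input $a$, stage $j$ does the following.
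\begin{enumerate}\itemsep0pt
\item Write $a=a'+a''$ with $a'\in\cH_j$ and $a''\perp\cH_j$. Answer $a'$ from the stored measurements.
\item If $\|a''\|^2>E_j/2$ or this is the last stage, answer $a''$ by measuring $\ip{a''}{\Psi(\cdot)}/\sqrt{E_j}$ and rescaling. Otherwise pass $a''$ to stage $j+1$.
\item Add $a''(a'')^\top$ to $Z_j$. Remove from $Z_j$ each spectral component with eigenvalue at least $E_j$. Add its unit eigenvector $w$ to the basis of $\cH_j$, and measure $\ip w{\Psi(\cdot)}$.
\end{enumerate}
The answer to $a_s$ is the sum of the partial answers. Every measured function is a known linear combination of the functions $q_{s'}-\rho_{s'}$, $s'\le s$, so it is available online.

\begin{lemma}[Subspace tracker]\label{lem:subspace}
The tracker charges $z$ at most $3\Lambda\|\Psi(z)\|^2$. On $\cG$, its errors have Euclidean norm at most $6\Lambda\omega\sqrt E$.
\end{lemma}
\begin{proof}
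\emph{Step 1: bound the residuals.}
Every input to stage $j$ has squared norm at most $E_j$. Between inputs, $Z_j\preceq E_jI$, and the range of $Z_j$ is orthogonal to $\cH_j$. Each removed eigenvalue therefore lies in $[E_j,2E_j]$. The sum of all $a''(a'')^\top$ at stage $j$ equals $Z_j$ plus the removed components, and these pieces have orthogonal ranges. Its trace is at most $E$. Hence
\begin{equation}\label{eq:gram}
\sum a''(a'')^\top\preceq2E_jI,\qquad \dim\cH_j\le E/E_j .
\end{equation}
At one stage, the basis measurements charge at most $\|\Psi(z)\|^2$, and the direct measurements charge at most $2\|\Psi(z)\|^2$. This proves the charge bound.

\emph{Step 2: bound the error of stored answers.}
The inputs to stage $j$ satisfy $\sum aa^\top\preceq4E_jI$. For $j\ge1$ this is~\eqref{eq:gram} at stage $j-1$, and for $j=0$ it follows from the trace. Since $a'=a-a''$, we get $\sum a'(a')^\top\preceq12E_jI$.

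Let $\zeta=\sum_w\sigma\xi_ww$, summed over the final basis of $\cH_j$. The error on $a'$ is $\ip{a'}\zeta$, because later basis vectors are orthogonal to $a'$. On $\cG$, $\|\zeta\|^2\le\omega^2E/E_j$. Thus $\sum\ip{a'}{\zeta}^2\le12\omega^2E$.

\emph{Step 3: add the direct measurements.}
Each $a_s$ causes one direct measurement, at a stage with $E_j\le2\|a_s\|^2+E/Q$. The squares of these errors sum to at most $3\omega^2E$. The triangle inequality gives the bound $(\sqrt{12}\,\Lambda+\sqrt3)\,\omega\sqrt E$.
\end{proof}

\subsection{Remainder tracker}
This tracker applies multiplicative weights~\cite{kw,pmw} to noisy measurements. It divides each $\rho_s$ by $W$ and splits the result into $(4Mm)^2$ copies, each scaled by $1/(4Mm)$. The answer to $\rho_s$ is $W/(4Mm)$ times the sum of the answers to its copies.

The weights start at $w_z=\omega/M$. For a copy $\rho$, the tracker answers $\hat y=\ip\rho w$. It then measures $\rho$, obtains $y$, and replaces $w_z$ by the projection of $w_z(1+x_z)$ onto $[0,1]$, where $x_z=(y-\hat y)\rho(z)/\omega$.

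\begin{lemma}[Remainder tracker]\label{lem:remainder}
The tracker charges each type at most $1$. Suppose all $\rho_s$ are supported on a set $\cU$ with $\theta(\cU)\le\mu$, where $\mu\ge\omega$. On $\cG$, its squared errors sum to at most $10\Lambda\omega\mu W^2$.
\end{lemma}
\begin{proof}
Over all copies, $\sum\rho(z)^2\le1$. This is the charge bound.

Let $e=\ip\rho{\theta-w}$, so that $y-\hat y=e+\sigma\xi$. In a nonterminal cell, $1/m\le\omega\le1$. Since $|\rho(z)|\le1/(4Mm)$, we have $|e|\le\omega/4$. On $\cG$ it follows that $|x_z|\le\frac54|\rho(z)|\le\frac12$. Consider
\[
P=\sum_{z\in\cU}\Big(\theta_z\log\frac{\theta_z}{w_z}-\theta_z+w_z\Big)\ge0 .
\]
Initially $P\le\mu\log(M/\omega)+\omega\le\Lambda\mu+\omega$. Projection does not increase $P$, because $\theta_z\le1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, one update increases $P$ by at most
\[
\sum_{z\in\cU}\big[(w_z-\theta_z)x_z+\theta_zx_z^2\big]
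\le-\frac{e^2+\sigma\xi e}{\omega}+2\sum_{z\in\cU}\theta_z\rho(z)^2 .
\]
Summing over copies and applying~\eqref{eq:ville} gives
\[
\tfrac12\textstyle\sum e^2\le\omega(\Lambda\mu+\omega+2\mu)+\omega^2\le5\Lambda\omega\mu .
\]
Cauchy--Schwarz transfers this bound to the original rows, with the factor $W^2$.
\end{proof}

\section{Routing bounds}
The filters are fitted without knowing which types occur, so they may clip all of the data. The next lemma shows that routing makes progress in that case too. It is the step that uses the width of the data.

\begin{lemma}[Few types or little mass]\label{lem:route}
Suppose $\cG$ holds and $\Gamma\ge\Gamma^\star$. Let $c=(i,j)$ be a nonterminal cell, and suppose that the types that enter it have total mass at most $\mu_c$. Then $c$ sends at most $M_c/8$ types to $(i,j+1)$, and mass at most $\mu_c/8$ to $(i+1,j)$.
\end{lemma}

\begin{proof}
By the definition of $\Gamma^\star$, there is $\cU\subseteq\cS$ with
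\[
\Gamma_{m_c}(\cU)\le\Gamma,\qquad \theta(\cS\setminus\cU)\le m_c\eta\le\mu_c/\Lambda^4 .
\]
Fix a label $k$. Let $X$ and $\Phi$ have rows $q_s^\top$ and $(\varphi_s^k)^\top$, over all rows processed by the cell. Put $\Sigma_I=\sum_{z\in I}\theta_zU_z$.

\emph{Step 1: bound the Lasso error.}
Compare the minimizer $\nu$ in~\eqref{eq:lasso} with the restriction of $\theta$ to $I$. On $\cG$,
\[
\tfrac12\|\widehat\Sigma_I-\Sigma_I\|_F^2+2\omega\|\nu\|_1
\le\sigma\ip\xi{\widehat\Sigma_I-\Sigma_I}+2\omega\theta(I)
\le\omega\|\nu\|_1+3\omega\theta(I).
\]
Therefore
\begin{equation}\label{eq:lassobound}
\|\widehat\Sigma_I-\Sigma_I\|_F^2\le6\omega\theta(I),\qquad \tr\widehat\Sigma_I\le3\theta(I).
\end{equation}

\emph{Step 2: count the large scores.}
The vectors $\bar\varphi^k(z)$ are prefixes of the columns of $\Phi$, and $\|\Phi\|_2\le1$. A type with label $k$ has $\|\bar\varphi^k(z)\|^2\ge k/M_c$. Lemma~\ref{lem:trunc} gives $\sum_pU_{z_p}\preceq\Lambda^2(M_c/k)I$. Each $\widehat\Sigma_I$ is positive semidefinite, and $\sum_I\tr\widehat\Sigma_I\le3\Lambda\mu_c$ by~\eqref{eq:lassobound}. The scores in~\eqref{eq:score} are thus nonnegative and sum to at most $3\Lambda^3M_c\mu_c/k$. At most $3M_c/\Lambda^2$ of them exceed the threshold. Summing over labels gives at most $3M_c/\Lambda\le M_c/8$ types.

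\emph{Step 3: small scores force a small second moment.}
Let $\cL$ consist of the types in $\cU$ that have label $k$ and are sent to $(i+1,j)$. Put $\Sigma=\sum_{z\in\cL}\theta_zU_z$. Let $\Sigma^{(I)}$ be the part of this sum over the $z_p\in\cL$ with $I\in\cD(p)$. Since $\ip{U_z}{U_{z'}}\ge0$ and~\eqref{eq:score} fails on $\cL$,
\[
\|\Sigma\|_F^2\le2\sum_{z_p\in\cL}\theta_{z_p}\sum_{I\in\cD(p)}\ip{U_{z_p}}{\Sigma_I}
\le\frac{2\Lambda^5\mu_c^2}{k}+2\sum_I\ip{\Sigma^{(I)}}{\Sigma_I-\widehat\Sigma_I}.
\]
Within one level, the $\Sigma^{(I)}$ involve disjoint sets of types, so $\sum_I\|\Sigma^{(I)}\|_F^2\le\|\Sigma\|_F^2$. Within one level,~\eqref{eq:lassobound} also gives $\sum_I\|\Sigma_I-\widehat\Sigma_I\|_F^2\le6\omega\mu_c$. By Cauchy--Schwarz, the last term of the display is at most $2\Lambda\sqrt{6\omega\mu_c}\,\|\Sigma\|_F$. Now $x^2\le a+bx$ implies $x^2\le2a+b^2$, and $k\le m_c$ implies $\omega\le\mu_c/(\Lambda k)$. Hence
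\begin{equation}\label{eq:smallmoment}
\|\Sigma\|_F^2\le\frac{4\Lambda^5\mu_c^2}k+24\Lambda^2\omega\mu_c\le\frac{\Lambda^6\mu_c^2}{k}.
\end{equation}

\emph{Step 4: small width forces a large second moment.}
Take any list of $k$ types from $\cL$, with repetitions allowed. Let $V$ have the corresponding columns $u_z$. The columns of $X$ for this list are the repeated and rescaled histories, each restricted to an interval of rows. By Lemma~\ref{lem:trunc}, their trace norm is at most $2\Lambda\Gamma\sqrt k$.

Since $\Phi^\top\Phi=K^k\preceq X^\top X/\lambda_k$, we have $\Phi=FX$ for a matrix with $\|F\|_2\le\lambda_k^{-1/2}$. We obtain $V$ by applying $F$, keeping prefixes, and multiplying each column by at most $\sqrt{M_c/k}$. Thus
\[
\|V\|_*\le\sqrt{\frac{M_c}k}\cdot\Lambda\cdot\frac{k}{\sqrt{M_c}\,B}\cdot2\Lambda\Gamma\sqrt k=\frac{2k}{\Lambda^5}.
\]
H\"older's inequality for singular values gives $k^3=\|V\|_F^6\le\|V\|_*^2\|V^\top V\|_F^2$. Hence $\|V^\top V\|_F^2\ge\Lambda^{10}k/4$ for every list.

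If $\cL\ne\emptyset$, draw the $k$ types independently with probabilities $\theta_z/\theta(\cL)$. Then $\E\|V^\top V\|_F^2\le k+k^2\|\Sigma\|_F^2/\theta(\cL)^2$, so
\begin{equation}\label{eq:largemoment}
\|\Sigma\|_F^2\ge\frac{\Lambda^{10}\theta(\cL)^2}{8k}.
\end{equation}

\emph{Step 5: combine the two bounds.}
Equations~\eqref{eq:smallmoment} and~\eqref{eq:largemoment} give $\theta(\cL)\le3\mu_c/\Lambda^2$. Summing over labels and adding the types outside $\cU$, the mass sent to $(i+1,j)$ is at most $3\mu_c/\Lambda+\mu_c/\Lambda^4\le\mu_c/8$.
\end{proof}

\section{Finite-time convergence}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on $\cG$.

\emph{Step 1: routing stays within the cells.}
Let $i+j=H$. If $j\ge i$, then $\binom Hj8^{-j}\le2^{-H/2}\le1/(2Mm)$, so $M_c<1$. If $i\ge j$, the same bound gives $\mu_c<\bar\omega$. All these cells are terminal.

\emph{Step 2: a large enough guess never stops.}
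By Assumption~\ref{ass:range}, $\Gamma^\star\le R\sqrt m$. So there is a least guess $\Gamma^\circ\ge\Gamma^\star$, and $\Gamma^\circ\le2(\Gamma^\star+1/R)$.

We claim that, over the whole run of this guess, the types entering each cell $c$ number at most $M_c$ and have mass at most $\mu_c$. This holds at $(0,0)$. If it holds at the predecessors of $(i,j)$, Lemma~\ref{lem:route} and Pascal's identity bound the number and the mass by
\[
M_{(i-1,j)}+\tfrac18M_{(i,j-1)}\le M\tbinom{i+j}j8^{-j},\qquad
\mu_{(i,j-1)}+\tfrac18\mu_{(i-1,j)}\le\tbinom{i+j}i8^{-i}.
\]
Missing and terminal predecessors contribute nothing. The bounds $M$ and $1$ always hold, so the claim follows by induction on $i+j$.

The case $k=1$ in the definition of $\Gamma^\star$ shows that the oversized types have mass at most $\eta\le\bar\omega$. Counters err by at most $\bar\omega$, so no stopping rule applies. Every output therefore comes from a guess $\Gamma\le\Gamma^\circ$.

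\emph{Step 3: bound the tracking errors.}
Fix any guess. Whenever it processes a row, the stopping rules imply three facts. The types that have entered a nonterminal cell have mass at most $\mu_c+2\bar\omega\le3\mu_c$. Each terminal cell has mass at most $3\bar\omega$, or is empty. The oversized types have mass at most $3\bar\omega$.

In a nonterminal cell, $m_c>\mu_c/(2\bar\omega)$, so $W^2\le4B^2\Lambda\omega/\mu_c$. Lemmas~\ref{lem:subspace} and~\ref{lem:remainder} bound the Euclidean norm of the errors of this cell by
\[
6\Lambda^{11/2}\omega B+\sqrt{120}\,\Lambda\omega B\le\Lambda^6\omega B=\Lambda^{16}\eta\Gamma .
\]
There are at most $\Lambda^2$ cells, and the guesses up to $\Gamma^\circ$ sum to at most $2\Gamma^\circ$. The total is at most $2\Lambda^{18}\eta\Gamma^\circ\le\tilde\eta(\Gamma^\star+1/R)$.

\emph{Step 4: bound the bias.}
The rows of the nonterminal cells add up to the true row, except at types that are oversized or lie in terminal cells. Let $\cU$ contain every type omitted in this way from some processed row of some guess. By Step~3, $\theta(\cU)\le\Lambda(\Lambda^2+1)\cdot3\bar\omega\le\tilde\eta$. The omitted entries of type $z$ have Euclidean norm at most $\|g_z\|$. The bias is thus at most $\sum_{z\in\cU}\theta_z\|g_z\|\le\tail(\tilde\eta)$.

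This proves the first inequality in~\eqref{eq:upper}. The second follows from $\Gamma^\star\le\Gamma_m(\cS)$ and $\tail(\tilde\eta)\le\tilde\eta\,\Gamma_1(\cS)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $w^t=\nabla h(x^t)+v^t$ and $\alpha=1/(2L)$. Smoothness gives
\[
f(x^{t+1})\le f(x^t)-\frac\alpha2\|\nabla f(x^t)\|^2-\frac\alpha4\|w^t\|^2+\frac\alpha2\|w^t-\nabla f(x^t)\|^2 .
\]
Summing and dividing by $\alpha T/2$ yields
\begin{equation}\label{eq:descent}
\frac1T\sum_t\|\nabla f(x^t)\|^2+\frac1{2T}\sum_t\|w^t\|^2\le\frac{4L\Delta}T+\err^2 .
\end{equation}
Now apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:privacy}.
\end{proof}

\section{Privacy proof}
The argument is a form of individual privacy accounting~\cite{fz}.

\begin{proof}[Proof of Proposition~\ref{prop:privacy}]
\emph{Step 1: add the charges.}
A cell charges only types that enter it. The subspace tracker charges at most $3\Lambda$, the remainder tracker $1$, routing $\Lambda$, and the counter $\Lambda$. For each guess, a type enters at most $\Lambda$ cells and is charged at most $\Lambda$ by the counter of oversized types. The total is at most $\Lambda(6\Lambda^2+\Lambda)\le\Lambda^4$. These bounds use neither $\cG$ nor Assumption~\ref{ass:range}.

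\emph{Step 2: bound the privacy loss.}
Reveal the noisy vectors of all nodes. The transcript is a function of them. So is the view of a node whose data are unchanged. Let $D,D'$ differ by a record of type $z$. Each measured function $\phi_l$ is determined by the earlier vectors, and only one node's conditional law changes. Under $D$, the log-likelihood ratio is
\[
\sum_l\ip{u_l}{\xi_l}+\frac12\sum_l\|u_l\|^2,\qquad u_l=\pm\frac{\phi_l(z)}{N\sqrt n\,\sigma},
\]
where $\xi_l$ is that node's standardized noise. By Step~1 and~\eqref{eq:params}, $\sum_l\|u_l\|^2\le\varepsilon^2/\Lambda$. The second sum is thus at most $\varepsilon/2$. By the Gaussian martingale tail bound, the first exceeds $\varepsilon/2$ with probability at most $e^{-\Lambda/8}\le\delta$. This gives $(\varepsilon,\delta)$-DP.
\end{proof}

\section{Lower bounds}
Divide the slots of each node into $\lfloor N/b\rfloor$ blocks of $b=\lfloor1/\varepsilon\rfloor$ slots, leaving any others empty. By group privacy, filling one block at one node changes the transcript law within $(1,\delta')$-DP, where $\delta'=eb\delta\le1/(4n)$. The next lemma is a version of the $\sqrt n$ barrier for distributed counting~\cite{bno}.

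\begin{lemma}[Hidden blocks]\label{lem:count}
Fix a data set in which a given block is empty at $n'$ specified nodes, and let $p_\emptyset$ be its transcript density. Let $\bar p$ be the density when this block is filled with type $z$ at a uniformly random set of $s\le n'$ of these nodes. There is $0\le\tilde p\le\bar p$, vanishing where $p_\emptyset$ does, with
\[
\int\tilde p\ge\frac12,\qquad \int\frac{\tilde p^2}{p_\emptyset}\le e^{5s^2/n'} .
\]
If $s^2\le n'$, then $\int\min\{p_\emptyset,\bar p\}\ge c_1:=1/(4+4e^5)$.
\end{lemma}
\begin{proof}
Given the earlier messages, the law of a message depends only on the data of its sender. There are finitely many inputs, so these laws have common dominating kernels. Hence, when the block is filled on the set $J$, the transcript density has the form
\[
p_J=\prod_{i\in J}\pi_i^1\prod_{i\notin J}\pi_i^0 .
\]
Here $\pi_i^0,\pi_i^1$ are functions of the transcript, and the factors of the other nodes are absorbed in the reference measure.

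Let $O_i=\{\pi_i^1>2e\pi_i^0\}$. For $i\in J$, privacy gives
\[
\int_{O_i}p_J\le e\int_{O_i}p_{J\setminus\{i\}}+\delta'\le\frac12\int_{O_i}p_J+\delta' .
\]
Let $\tilde p_J$ be $p_J$ set to zero on $\bigcup_{i\in J}O_i$, and let $\tilde p$ be its average over $J$. Then $\int\tilde p\ge1-2s\delta'\ge\frac12$. Comparing factors gives $\tilde p_J\tilde p_{J'}\le(2e)^{|J\cap J'|}p_\emptyset\,p_{J\cup J'}$. For independent $J,J'$, we have $\Pr[J''\subseteq J']\le(s/n')^{|J''|}$ for each $J''\subseteq J$. Therefore
\[
\int\frac{\tilde p^2}{p_\emptyset}\le\E(2e)^{|J\cap J'|}\le\Big(1+\frac{(2e-1)s}{n'}\Big)^s\le e^{5s^2/n'} .
\]
Finally, Cauchy--Schwarz gives $\frac14\le\int\min\{p_\emptyset,\tilde p\}\cdot\int(\tilde p+\tilde p^2/p_\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{Step 1: choose a random data set.}
Let $s=\max\{1,\lfloor\sqrt{n/2}\rfloor\}$. Then $s\ge\sqrt n/3$ and $n-(s-1)s\ge s^2$. Put $m_0=s\lfloor N/b\rfloor\ge m/12$. Take $z_1,\dots,z_k\in\cS$ with $k\le m_0$, and let $G=[g_{z_1},\dots,g_{z_k}]$.

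Assign the indices $1,\dots,k$ to blocks, with at most $s$ per block. For the indices $j$ of one block, draw uniformly random disjoint sets $J_j$ of $s$ nodes, independently across blocks. Draw independent fair bits $\chi_j$. If $\chi_j=1$, fill the block of $j$ with $z_j$ at the nodes in $J_j$. The target is then $aG\chi$, where $a=bs/(nN)\ge\eta/6$.

\emph{Step 2: every bit stays uncertain.}
Condition on $\chi_{j'}$ and $J_{j'}$ for all $j'\ne j$. The bit $\chi_j$ is still fair, and $J_j$ is uniform among at least $s^2$ nodes. By Lemma~\ref{lem:count}, the expected posterior variance of $\chi_j$ is
\[
\frac12\int\frac{p_\emptyset\bar p}{p_\emptyset+\bar p}\ge\frac{c_1}4 .
\]
Let $\Sigma=\E\operatorname{Cov}(\chi\mid\Pi)$. Further conditioning can only reduce expected variance, so $y^\top\Sigma y\ge c_1y_j^2/4$ for all $y$ and $j$. Thus $\Sigma$ is invertible. Taking $y=\Sigma^{-1}e_j$ gives $(\Sigma^{-1})_{jj}\le4/c_1$.

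\emph{Step 3: pass to the trace norm.}
The posterior mean minimizes squared error. Since $\|G\|_*\le\|G\Sigma^{1/2}\|_F\|\Sigma^{-1/2}\|_F$,
\[
\E\,\err^2\ge a^2\|G\Sigma^{1/2}\|_F^2\ge\frac{c_1a^2}{4}\cdot\frac{\|G\|_*^2}{k}.
\]
Maximizing over lists gives $\OPT(\cS,\mathbf x)\ge c_1\eta^2\Gamma_{m_0}(\cS)^2/144$. A list of length at most $m$ splits into at most $12$ lists of length at most $m_0$. The triangle inequality and Cauchy--Schwarz give $\Gamma_m(\cS)^2\le12\,\Gamma_{m_0}(\cS)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $s=\lfloor\sqrt{n\log M/10}\rfloor\in[1,n]$ and $a=bs/(nN)\ge\eta\sqrt{\log M}/13$. Let $O_z$ be the event that $T^{-1/2}(v^t)_{t<T}$ lies within $a/2$ of $ag_z$. These events are disjoint, so one of them has probability at most $1/M$ under the empty data set.

Apply Lemma~\ref{lem:count} to this type with $n'=n$. It gives $\int\tilde p^2/p_\emptyset\le\sqrt M$, so $\int_{O_z}\tilde p\le M^{-1/4}\le\frac14$ by Cauchy--Schwarz. Under $\bar p$, the event $O_z$ therefore fails with probability at least $\frac14$. Hence $\E\,\err^2\ge a^2/16$ for some data set with support $\{z\}$.

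If $z$ is known, each node can add Laplace noise of scale $1/\varepsilon$ to its count. This gives $\E\,\err^2=2\eta^2$.
\end{proof}

\section{Width examples}
We verify Remark~\ref{rem:recursion} and Table~\ref{tab:rates} using three elementary facts. The width is subadditive in the histories. If $g_z=Fy_z$, then $\Gamma_k\le\|F\|_F\max_z\|y_z\|$. If the histories span $r$ dimensions, then $\Gamma_k\le\sqrt{\min\{r,k\}}\max_z\|g_z\|$. We take $R\ge1/C_g$, and $T\ge L\Delta/(C_g\eta)^2$ in rows~1--3.

\paragraph{Rows 1 and 3.}
By Markov's inequality, the types with $\|g_z\|^2>C_g^2/(k\eta)$ have mass at most $k\eta$. Hence $\Gamma^\star\le C_g/\sqrt\eta$. Cauchy--Schwarz gives $\tail(\tilde\eta)\le C_g\sqrt{\tilde\eta}$. This proves row~1. In row~3, $\Gamma_m(\cS)\le C_g\sqrt r$.

\paragraph{Row 2.}
Let $c_j(z)$ be the center of a ball containing $z$ in the $j$th cover. Write
\[
g_z=g_{c_0(z)}+\sum_{j\ge1}\big(g_{c_j(z)}-g_{c_{j-1}(z)}\big).
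\]
The $j$th differences span at most $2^{jp+1}$ dimensions and have norm at most $3C_g2^{-j}$. Splitting the sum at $2^{jp}=m$ gives
\[
\Gamma_m(\cS)\le C_g+3C_g\sum_{j\ge1}2^{-j}\sqrt{\min\{2^{jp+1},m\}}
=\mathcal O\big(C_g\,m^{\max\{0,\,1/2-1/p\}}\log(2m)\big).
\]

\paragraph{Recursive differences and row 4.}
Let $y_z^t=\nabla\ell(x^t;z)-(1-\gamma)\nabla\ell(x^{t-1};z)$ for $t\ge1$. Then
\[
\nabla\ell(x^t;z)=(1-\gamma)^t\nabla\ell(x^0;z)+\sum_{t'=1}^t(1-\gamma)^{t-t'}y_z^{t'} .
\]
After scaling by $T^{-1/2}$, the two linear maps have squared Frobenius norms at most $d$ and $d/\gamma$. Thus
\[
\Gamma_m(\cS)\le\sqrt d\,C_g+\sqrt{d/\gamma}\,\max_{z\in\cS}\Big(\sum_t\|y_z^t\|^2\Big)^{1/2}.
\]
The bound $\|y_z^t\|\le S_\gamma$ gives~\eqref{eq:prdo}.

In row~4, smoothness gives $\|y_z^t\|^2\le2\gamma^2C_g^2+\|w^{t-1}\|^2/2$. Put $\varrho=8d\tilde\eta^2$. By~\eqref{eq:upper},
\[
\err^2\le\varrho\Big(3C_g^2+4T\gamma C_g^2+\frac1\gamma\sum_t\|w^t\|^2\Big).
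\]
If $2\varrho T\le1$, take $\gamma=2\varrho T$. The last term is then absorbed by the left side of~\eqref{eq:descent}, and
\[
\frac1T\sum_t\|\nabla f(x^t)\|^2\le\frac{4L\Delta}T+3\varrho C_g^2+8\varrho^2T^2C_g^2 .
\]
If $2\varrho T>1$, the same bound follows from $\Gamma_m(\cS)^2\le dTC_g^2$. Choosing $T=1+\lfloor(L\Delta/(d^2\eta^4C_g^2))^{1/3}\rfloor$ proves row~4.

\paragraph{Optimality of rows 1--3.}
Let $h(x)=\|x\|^2/2$ and $\ell(x;z)=\ip{y_z}x$. Then $\nabla f(x)=x+\sum_z\theta_zy_z$. For any output $\hat x$, the estimate $-\hat x$ of $\sum_z\theta_zy_z$ has error $\|\nabla f(\hat x)\|$. Theorem~\ref{thm:lower}(a) with $T=1$ therefore bounds $\E\|\nabla f(\hat x)\|^2$ from below for every private protocol.

For row~1, take $m$ orthogonal vectors $y_z$ of norm $C_g$. For row~3, take $r$ such vectors. For row~2, take one such vector if $p\le2$. If $p>2$, take $m$ orthogonal vectors of norm $C_gm^{-1/p}/2$; one ball covers them when $2^{jp}<m$, and $m$ balls cover them otherwise. The resulting lower bounds have orders $C_g^2\eta$, $C_g^2r\eta^2$, and $C_g^2\eta^{\min\{2,1+2/p\}}$, respectively.

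\end{document}
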